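# A few DEIM indices reproduce weakly nonlinear long waves in reduced ladder networks and Toda lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DEIM Hamiltonian of Chaturantabut, Beattie and Gugercin is built to approximate the energy of a reduced port-Hamiltonian system. We ask how many interpolation indices it needs if it only has to reproduce the motion. We answer this for modal reduced models of their exponential ladder network and tethered Toda lattice, for weakly damped long waves of small energy.

Let $M$ be the round-trip time, let the reduced order satisfy $M^{1/3}\le r\le M^{2/3}$, and let $m\le\min\{r^{3/2}M^{-1/2},c\sqrt r\}$, with $c$ a small constant. An explicit basis with $2m$ indices gives a strongly convex Hamiltonian. Its error over one round trip is $O(1/m)$ times the worst error of the linearized lossless model, up to amplitudes at which the latter is a fixed fraction of the state. The constants are independent of $M$ and $r$. For the state error, the rate $1/m$ is optimal among bases that are not exponentially large. By contrast, reweighting the nonquadratic parts of the physical elements, with an energy bounded below, requires of order $r$ elements. For fixed $r$ and the Fermi–Pasta–Ulam–Tsingou scaling, a single index suffices.

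**Key words.** nonlinear model reduction, port-Hamiltonian, discrete empirical interpolation, averaging, Toda lattice

**AMS subject classifications.** 37M05, 65P10, 93A15, 34C29

## 1. Introduction and Background

Projection shrinks the state of a nonlinear network, but evaluating the projected force still involves every element. Chaturantabut, Beattie and Gugercin [3] remove this cost with a symmetric version of the discrete empirical interpolation method (DEIM) [4]. It evaluates the nonquadratic part of the energy at a sparse vector, so the resulting force is still a gradient. The construction remains in use [9]. The main alternatives that keep a gradient structure attach weights to a subset of the elements [2, 6, 12].

These methods choose their parameters to approximate the force at the relevant states, and the error bounds in [3, 12] rest on that approximation. A reduced model, however, is wanted for its trajectories and outputs. This suggests a question that we have not found in the literature:

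*How many indices does a DEIM Hamiltonian need if it must define a passive system with the right motion, but need not have the right gradient?*

We study this question for the two systems treated in [3].

### 1.1. Ladder networks and Toda lattices

In suitable units, both systems have the form

$$
\dot x=(J-R)\nabla H(x)+Bu,\qquad y=B^T\nabla H(x),\qquad x=(z,p)\in\mathbb R^{2N},
$$

where

$$
H(x)=\tfrac12\|x\|^2+h(x),\qquad h(x)=\sum_{k=1}^N\psi(z_k),\qquad \psi(z)=e^z-1-z-\tfrac12z^2 .
$$

The matrix $J$ sends $(z,p)$ to $\big((p_k-p_{k+1})_k,\,(z_{k-1}-z_k)_k\big)$, with $z_0=p_{N+1}=0$. In the ladder, $z$ and $p$ are charges and fluxes. In the Toda lattice, $p$ holds the momenta and $z_k=q_k-q_{k+1}$ are the strains, with $q_{N+1}=0$. We allow any $R=R^T\ge0$ and any port matrix $B$.

We call this the *free* case and set $M=2N+1$. We also treat the *clamped* case, in which $p_1$ is held at zero and removed from the state. There we set $M=2N$. In both cases a long wave crosses the lattice and returns in time $M$.

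### 1.2. Modal reduced models

Fix an even order $r$ with $2\le r\le N/3$. We retain the $r/2$ lowest vibration modes and represent them by a travelling wave.

Let $\mathcal X$ be the $r$-dimensional space of real functions

$$
F(\xi)=\sum_{0<|j|\le r,\ j\equiv M\ (\mathrm{mod}\ 2)}F_j\,e^{i\pi j\xi},
$$

with the norm of $L^2(0,1)$. These satisfy $F(\xi+1)=(-1)^MF(\xi)$. Write

$$
\check F(\xi)=F(1-\xi),\qquad Z=F+\check F,\qquad P=F-\check F .
$$

Put $\xi_k=k/M$ in the free case and $\xi_k=(k-\frac12)/M$ in the clamped case. Define the reduction basis by $V_rF=(z,p)$, where

$$
z_k=\frac{Z(\xi_k)}{\sqrt{2M}},\qquad p_k=\frac{P(\xi_k-\frac1{2M})}{\sqrt{2M}} .
$$

We have $P(\frac12)=0$. Also $Z(0)=0$ in the free case, and $P(0)=0$ in the clamped case. The functions $Z^2$ and $P^2$ are symmetric about $\frac12$, and they are $1$-periodic trigonometric polynomials of degree less than $M$. Equispaced $M$-point quadrature is therefore exact for them, which gives $\|z\|=\frac12\|Z\|$ and $\|p\|=\frac12\|P\|$. Hence $V_r$ is an isometry.

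Substitution shows that $JV_r=V_rJ_r$, where

$$
(J_rF)(\xi)=F(\xi-\tfrac1{2M})-F(\xi+\tfrac1{2M}).
$$

The eigenvalues of $J_r$ are $-i\omega_j$, with $\omega_j=2\sin(\pi j/2M)$. Using $V_r$ for both bases in the reduction of [3], we obtain

$$
\dot x_r=(J_r-R_r)\nabla H_r(x_r)+B_ru,\qquad y_r=B_r^T\nabla H_r(x_r). \tag{1.1}
$$

Here $R_r=V_r^TRV_r$, $B_r=V_r^TB$, and $H_r(F)=\frac12\|F\|^2+h_r(F)$ with $h_r=h\circ V_r$.

We use the parameters

$$
\mu=\frac rM,\qquad \lambda=M\mu^{3/2}=\frac{r^{3/2}}{\sqrt M},\qquad \beta=\frac1{\sqrt{8M}},\qquad \gamma=\|R_r\| .
$$

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Write $\partial F=F'$ and $\Delta=J_r+M^{-1}\partial$. The Fourier expansion gives

$$
\|F\|_\infty\le\sqrt r\,\|F\|,\quad \|F'\|\le\pi r\|F\|,\quad |z_k|\le\sqrt{2\mu}\,\|F\|,\quad \|J_r\|\le\pi\mu,\quad \|\Delta\|\le C\mu^3. \tag{1.2}
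$$

### 1.3. DEIM Hamiltonians

Let $E$ consist of $d$ columns of the identity, let $E^TU$ be invertible, and put $\mathbb P=U(E^TU)^{-1}E^T$. The reduced DEIM Hamiltonian of [3], with its quadratic part taken at the equilibrium, is

$$
\widehat H_r(F)=\tfrac12\|F\|^2+\hat h_r(F),\qquad \hat h_r(F)=h(\mathbb P^TV_rF).
$$

We write $\hat x_r$ and $\hat y_r$ for the state and output of (1.1) when $\widehat H_r$ replaces $H_r$, with the same initial state and input. As in [3, §3.5], we compare this model with (1.1); the error of the projection itself is a separate matter. In [3], $U$ comes from force snapshots and $E$ from a greedy search. Here we may choose both freely.

For states of norm $\rho$, the number $\lambda\rho$ measures the nonlinear distortion gathered in one round trip. Our results are easiest to compare for the free, lossless, unforced system, with

$$
M^{1/3}\le r\le M^{2/3},\qquad \lambda\rho\le c,\qquad 1\le m\le\min\{\lambda,c\sqrt r\}.
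$$

The largest state error, over initial states of norm $\rho$ and times $t\le M$, then behaves as follows.

| Model | Largest error |
|---|---|
| Linearization | $\ge c\lambda\rho^2$ |
| Weighted sampling of $h$ at $cr$ or fewer elements, energy bounded below | $\ge c\lambda\rho^2$ |
| Any DEIM Hamiltonian with $m$ indices and $\Vert\mathbb P^TV_r\Vert\le e^{r/(5m)}$ | $\ge c\lambda\rho^2/m$ |
| Algorithm 1, with $2m$ indices and a strongly convex energy | $\le C\lambda\rho^2/m$ |

In §2.1 and §2.2 we give the construction. A general error bound is derived in §2.3 and applied in §2.4, with inputs and damping included. The single-index example is in §2.5, and the lower bounds are in §3.

## 2. Lumping the Nonlinearity in a DEIM Hamiltonian

A travelling wave visits every part of the lattice. If its shape changes little between two observation points, the distortion it would have gathered on the way can be applied all at once. We realize this idea with a convex DEIM Hamiltonian.

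### 2.1. The freedom in the DEIM basis

Since $\mathbb P^TV_rF$ has at most $d$ nonzero entries, in fixed positions, every DEIM Hamiltonian has

$$
\hat h_r(F)=\sum_{i=1}^d\psi(\langle\ell_i,F\rangle) \tag{2.1}
$$

for some $\ell_i\in\mathcal X$ with $\|\ell_i\|\le\|\mathbb P^TV_r\|$. The converse also holds.

**Lemma 2.1.** *Let $d<N-r/2$, and let $E$ select $z_1,\dots,z_d$. For any $\ell_1,\dots,\ell_d\in\mathcal X$, there is a basis $U$ with $E^TU=I$ whose DEIM Hamiltonian satisfies (2.1).*

*Proof.* Suppose that $V_rF\in\mathsf{Ran}(E)$. Then $p=0$, so $P=0$. Moreover, $Z$ vanishes at $\xi_k$ and $1-\xi_k$ for $d<k\le N$. These are more than $r$ points of $(0,1)$, while a nonzero member of $\mathcal X$ has at most $r$ zeros there. Hence $F=0$.

It follows that $[E\ \ V_r]$ is injective. We may therefore prescribe $U^TE=I$ and $U^TV_rF=(\langle\ell_i,F\rangle)_i$ simultaneously. Then $\mathbb P^TV_r=EU^TV_r$, which gives (2.1). ∎

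The conditions $z_{d+1}=\dots=z_N=0$ and $q_{d+1}=\dots=q_N=0$ are equivalent. In the free case the lemma therefore also holds in the displacement coordinates that [3] uses for the Toda lattice.

Passivity does not follow from the form (2.1) alone. If $d=1$ and $\|\ell_1\|>1$, then $\widehat H_r(-\tau\ell_1)\to-\infty$ as $\tau\to\infty$, so $\widehat H_r$ is not a storage function. We will need large vectors $\ell_i$, and we avoid this problem by using them in opposing pairs.

### 2.2. A convex lumped Hamiltonian

---

**Algorithm 1: Lumped DEIM reduction**

*Input:* an integer $m$ with $1\le m\le r$.

1. For $j=1,\dots,m$, set $\theta_j=(j-\frac12)/m$ and $\sigma_j(F)=F(\theta_j)/\sqrt{2r}$.
2. Set $\kappa=\lambda/m$ and $b=\sqrt\kappa$. If $\kappa\le\frac13$, one may take $b=0$ instead. Set $a=(\kappa+b^3)^{1/3}$.
3. Use Lemma 2.1 to find a DEIM basis with
$$
\hat h_r(F)=\sum_{j=1}^m\Psi(\sigma_j(F)),\qquad \Psi(s)=\psi(as)+\psi(-bs).
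$$

---

The algorithm uses $2m$ indices, or $m$ indices when $b=0$, and it needs no snapshots. One evaluation of $\nabla\hat h_r$ costs $O(mr)$ operations and at most $2m$ exponentials.

**Lemma 2.2.** *The map $\sigma=(\sigma_1,\dots,\sigma_m)$ satisfies $\|\sigma(F)\|\le\|F\|$, and $\nabla^2\widehat H_r\ge\frac12I$ on all of $\mathcal X$. The model of Algorithm 1 is therefore passive, and its unforced equilibrium at zero is stable. It has the same linearization at zero as (1.1).*

*Proof.* The Fourier indices of $F$ fall into $m$ classes modulo $2m$, each with at most $(r+m)/m$ members. Exponentials from different classes are orthogonal on the points $\theta_j$. Applying Cauchy–Schwarz within each class gives

$$
\sum_jF(\theta_j)^2\le(r+m)\|F\|^2\le2r\|F\|^2 .
$$

For the Hessian bound it now suffices to show that

$$
\Psi''(s)=a^2(e^{as}-1)+b^2(e^{-bs}-1)\ge-\tfrac12 .
$$

If $b=0$, then $\Psi''\ge-\kappa^{2/3}>-\frac12$. Suppose that $b=\sqrt\kappa$. For $s\ge0$ we have $\Psi''(s)\ge(a^3-b^3)s\ge0$. For $s<0$ we have

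$$
\Psi''(s)\ge a^3s-b^3s+\tfrac12b^4s^2=\kappa s+\tfrac12\kappa^2s^2\ge-\tfrac12 .
$$

Finally, $\Psi$ vanishes to third order at zero, so the linearizations agree and $\widehat H_r(F)\ge\frac14\|F\|^2$. Passivity and stability follow from $\frac d{dt}\widehat H_r(\hat x_r)\le\hat y_r^Tu$. ∎

The force $\nabla\hat h_r$ vanishes on $\ker\sigma$, which has dimension at least $r-m$. Its relative error is one at every point of that subspace where $\nabla h_r\ne0$. Its accuracy will come from averaging in time.

Several ingredients of the argument have precedents.

- Lumped nonlinear devices are studied in fibre optics, in split-step links [5] and in nonlinearity management [7].
- The travelling-wave description of long lattice waves, and the averaging out of interactions between opposite directions, underlie the Korteweg–de Vries normal form [1, 8, 14].
- The corrector in §2.3 is the usual first-order averaging transformation [13].
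- The multiplier estimate in §2.4 is a form of Kato's local smoothing argument [10].

What is new here is the realization as an autonomous, convex DEIM Hamiltonian, an error bound uniform in $r$ and $N$, and the lower bounds.

### 2.3. An *a priori* error bound with a corrector

The next theorem applies to any system of the form (1.1) with $J_r=-J_r^T$, $R_r=R_r^T\ge0$ and $h_r,\hat h_r\in C^2$. It allows us to remove from $\hat h_r-h_r$ a derivative along the lossless linear flow. The choice $G=0$ gives a bound of the kind found in [3, §3.5].

**Theorem 2.3.** *Suppose that $x_r$ and $\hat x_r$ stay in a compact convex set $\Omega$ on $[0,t]$. For $G\in C^2$, define*

$$
e(F)=\hat h_r(F)-h_r(F)-\langle\nabla G(F),J_rF\rangle,\qquad f=\dot{\hat x}_r-J_r\hat x_r,
$$

*and put*

$$
\alpha=\sup_\Omega\|(J_r-R_r)\nabla^2h_r\|,\qquad \varepsilon_0=\sup_\Omega\|\nabla(\hat h_r-h_r)\|,
$$

$$
\varepsilon_1=\sup_\Omega\|J_r\nabla G\|,\qquad \varepsilon_2=\sup_\Omega\|J_r\nabla^2G\| .
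$$

*Then*

$$
\|x_r(t)-\hat x_r(t)\|\le e^{\alpha t}\Big(2\varepsilon_1+\gamma t(\varepsilon_0+\varepsilon_1)+\int_0^t\big(\|J_r\nabla e(\hat x_r)\|+\varepsilon_2\|f\|\big)\,ds\Big).
$$

*Proof.* Functions without a displayed argument are evaluated at $\hat x_r$. Put $A=J_r-R_r$ and $v=J_r\nabla G$. The gradient of $\langle\nabla G(F),J_rF\rangle$ is $\nabla^2G(F)J_rF-J_r\nabla G(F)$. Therefore

$$
\dot v=J_r\nabla^2G\,(J_r\hat x_r+f)=J_r\nabla(\hat h_r-h_r-e)+J_rv+J_r\nabla^2G\,f .
$$

Thus $w=\hat x_r-x_r-v$ satisfies

$$
\dot w=Aw+A\big(\nabla h_r(\hat x_r)-\nabla h_r(x_r)\big)+J_r\nabla e-J_r\nabla^2G\,f-R_r\big(v+\nabla(\hat h_r-h_r)\big).
$$

We have $\|e^{sA}\|\le1$ for $s\ge0$. Also $\|w(0)\|\le\varepsilon_1$ and $\|\hat x_r-x_r\|\le\|w\|+\varepsilon_1$. Variation of constants and Gronwall's inequality give the result. ∎

### 2.4. An *a priori* error bound for the lumped model

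We will use the following consequence of polarization. If a homogeneous cubic polynomial satisfies $|q(F)|\le K\|F\|^3$, then

$$
\|\nabla q(F)\|\le CK\|F\|^2,\qquad \|\nabla^2q(F)\|\le CK\|F\|. \tag{2.2}
$$

Define

$$
h_3(F)=\frac\beta{12}\int_0^1Z^3=\frac\beta6\int_0^1\big(F^3+3F^2\check F\big),\qquad
\hat h_3(F)=\frac\kappa6\sum_j\sigma_j(F)^3=\frac\beta{6m}\sum_jF(\theta_j)^3 .
$$

The last equality uses $\lambda=\beta(2r)^{3/2}$.

**Lemma 2.4.** *For $\|F\|\le2$,*

$$
\|\nabla h_r(F)\|\le C\sqrt\mu\,\|F\|^2,\qquad \|\nabla^2h_r(F)\|\le C\sqrt\mu\,\|F\|,
$$

$$
\|\nabla(h_r-h_3)(F)\|\le C\big(\mu^{5/2}\|F\|^2+\mu\|F\|^3\big).
$$

*Proof.* The map $V_r$ is an isometry and $|z_k|\le\sqrt{2\mu}\|F\|$. Taylor expansion of $\psi$ then gives the first two bounds. It also shows that the gradient of $h_r-\frac16\sum_kz_k^3$ has norm at most $C\mu\|F\|^3$.

Next, $\frac16\sum_kz_k^3=\frac\beta{12}\mathcal Q[Z^3]$. Here $\mathcal Q$ is the composite trapezoid rule (free case) or midpoint rule (clamped case) with $M$ panels on $[0,1]$. By (1.2), its error is at most

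$$
\frac1{8M^2}\int_0^1|(Z^3)''|\le CM^{-2}r^{5/2}\|F\|^3 .
$$

Multiply by $\beta/12$ and apply (2.2). ∎

Let $\mathcal T_sF=F(\cdot-s)$; these translations form an orthogonal group on $\mathcal X$. The derivative of a function $q$ along this group is $\mathcal Dq(F)=-\langle\nabla q(F),F'\rangle$. Let $I=\partial^{-1}F\in\mathcal X$, and define

$$
\chi(\xi)=\frac1m\#\{j:\theta_j\le\xi\}-\xi,\qquad g_k(F)=\int_0^1\chi F^k,\qquad g_\times(F)=\frac12\int_0^1F^2(I+\check I).
$$

**Lemma 2.5.** *For $k=2,3$,*

$$
\mathcal Dg_k=\frac1m\sum_jF(\theta_j)^k-\int_0^1F^k,\qquad \mathcal Dg_\times=-\int_0^1F^2\check F .
$$

*Moreover,*

$$
|g_2|\le\frac{\|F\|^2}{2m},\qquad \|\nabla g_2\|\le\frac{\|F\|}m,\qquad |g_3|\le\frac{\sqrt r}{2m}\|F\|^3,\qquad |g_\times|\le\|F\|^3 .
$$

*Proof.* We have $\mathcal Dg_k=-\int_0^1\chi\,(F^k)'$ and $\chi(0)=\chi(1)=0$. Integration by parts gives the first identity.

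Each of $F^2$ and $I+\check I$ takes equal values at $0$ and $1$, and $(I+\check I)'=F-\check F$. Hence

$$
\mathcal Dg_\times=-\frac12\int_0^1(F^2)'(I+\check I)-\frac12\int_0^1F^2(F+\check F)=-\int_0^1F^2\check F .
$$

The bounds for $g_2$ and $g_3$ follow from $|\chi|\le1/(2m)$ and (1.2). The function $I$ is antiperiodic or has mean zero, so it vanishes somewhere in $[0,1]$. Thus $\|I\|_\infty\le\|F\|$, which bounds $g_\times$. ∎

**Theorem 2.6.** *Let $1\le m\le\sqrt r$ and $\gamma\le\mu$, and construct $\widehat H_r$ by Algorithm 1, in either the free or the clamped case. Given an initial state and an integrable input on $[0,T]$, put*

$$
\rho=\|x_r(0)\|+\int_0^T\|B_ru\|\,dt,\qquad \eta=\Big(1+\frac\lambda m\Big)\rho,\qquad \nu=\mu^{3/2}\rho .
$$

*There are absolute constants $c,C>0$ such that, if $\eta\le c$, then for $0\le t\le T$*

$$
\|x_r(t)-\hat x_r(t)\|\le C\eta\rho\,\big(1+(\mu^3+\gamma)t\big)e^{C\nu t},
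$$

$$
\|y_r(t)-\hat y_r(t)\|\le C\|B_r\|\,\eta\rho\,\big(1+(\mu^3+\gamma)t\big)e^{C\nu t}.
$$

*Proof.* Let $\Omega=\{\|F\|\le2\rho\}$.

*Step 1: both trajectories stay in $\Omega$.* The definitions give $a,b\le2(1+\kappa)$ and $a^4+b^4\le C\kappa(1+\kappa)$. For $|s|\le2\rho$, the arguments $as$ and $bs$ are at most $4\eta\le1$ in modulus. Since $a^3-b^3=\kappa$, Taylor expansion gives

$$
|\Psi'(s)-\tfrac12\kappa s^2|\le C\eta\kappa s^2 .
$$

The map $\sigma$ is a contraction, so on $\Omega$

$$
\|\nabla\hat h_r(F)\|\le C\kappa\|\sigma(F)\|^2,\qquad \|\nabla(\hat h_r-\hat h_3)(F)\|\le C\eta\kappa\|\sigma(F)\|^2. \tag{2.3}
$$

By (2.3) and Lemma 2.4, both $\|\nabla h_r(F)\|$ and $\|\nabla\hat h_r(F)\|$ are at most $C\eta\|F\|$ on $\Omega$. For small $c$ this is at most $\|F\|/10$.

Let $\mathcal H$ be either Hamiltonian and $X$ its trajectory. While $X\in\Omega$,

$$
0.9\|X\|^2\le2\mathcal H(X)\le1.1\|X\|^2,\qquad \frac d{dt}\mathcal H(X)\le1.1\|X\|\,\|B_ru\| .
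$$

Integrating gives $\|X\|\le\frac{11}9\rho$. So neither trajectory leaves $\Omega$. In Theorem 2.3 we then have $\varepsilon_0\le C\eta\rho$ and $\alpha\le C\nu$.

*Step 2: the corrector.* Take

$$
G=\frac{M\beta}6\,(g_3+3g_\times).
$$

Lemma 2.5 gives $M^{-1}\mathcal DG=\hat h_3-h_3$. Since $m\le\sqrt r$, it also gives $|G(F)|\le C(\kappa/\mu)\|F\|^3$. By (1.2) and (2.2),

$$
\varepsilon_1\le C\eta\rho,\qquad \varepsilon_2\le C\eta .
$$

Because $J_r=-M^{-1}\partial+\Delta$,

$$
e=(\hat h_r-\hat h_3)-(h_r-h_3)-\langle\nabla G,\Delta F\rangle .
$$

The last term is a cubic bounded by $C\kappa\mu^2\|F\|^3$. Using (2.2), (2.3) and Lemma 2.4, we find on $\Omega$ that

$$
\begin{aligned}
\|J_r\nabla e(F)\|&\le C\big(\eta\mu\kappa\|\sigma(F)\|^2+\mu^{7/2}\rho^2+\mu^2\rho^3+\kappa\mu^3\rho^2\big)\\
&\le C\eta\big(\mu\kappa\|\sigma(F)\|^2+(\mu^3+\nu)\rho\big).
\end{aligned} \tag{2.4}
$$

*Step 3: the time integral of the lumped force.* Put

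$$
\Theta=\mu\kappa\int_0^t\|\sigma(\hat x_r)\|^2\,ds .
$$

We have $f=-R_r\hat x_r+(J_r-R_r)\nabla\hat h_r(\hat x_r)+B_ru$. Hence (2.3) and $\gamma\le\mu$ give

$$
\int_0^t\|f\|\,ds\le\rho+2\gamma\rho t+C\Theta. \tag{2.5}
$$

The bound $\|\sigma(\hat x_r)\|\le2\rho$ would lose a factor of order $r/m$ in $\Theta$, so we use $g_2$ instead. By Lemma 2.5,

$$
\lambda\frac d{dt}g_2(\hat x_r)=2\mu\kappa\|\sigma(\hat x_r)\|^2-\mu^{3/2}\|\hat x_r\|^2+\lambda\big\langle\nabla g_2(\hat x_r),\,\Delta\hat x_r+f\big\rangle .
$$

Integrate, and use (2.5) and the bounds for $g_2$. This yields

$$
2\Theta\le4\nu\rho t+4\kappa\rho^2+2\kappa\rho\,\big(C\mu^3\rho t+\rho+2\gamma\rho t+C\Theta\big).
$$

Since $\kappa\rho\le c$, the last term can be absorbed on the left. Therefore

$$
\Theta\le C\rho\,\big(1+(\mu^3+\gamma+\nu)t\big). \tag{2.6}
$$

*Step 4: conclusion.* Inserting (2.4)–(2.6) into Theorem 2.3 gives

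$$
\|x_r(t)-\hat x_r(t)\|\le C\eta\rho\,\big(1+(\mu^3+\gamma+\nu)t\big)e^{C\nu t}.
$$

The term $\nu t$ can be absorbed in the exponential. For the output,

$$
y_r-\hat y_r=B_r^T\big(x_r-\hat x_r+\nabla h_r(x_r)-\nabla\hat h_r(\hat x_r)\big),
$$

and both gradients have norm at most $C\eta\rho$ by Step 1. ∎

**Corollary 2.7.** *Suppose that $r\le M^{2/3}$, $\gamma\le1/M$, $1\le m\le\min\{\lambda,\sqrt r\}$ and $\lambda\rho\le cm$. Then*

$$
\|x_r(t)-\hat x_r(t)\|\le C\,\frac{\lambda\rho^2}m\,e^{C\lambda\rho},\qquad 0\le t\le\min\{T,M\}.
$$

*Proof.* Apply Theorem 2.6, noting that $\eta\le2\lambda\rho/m$, $(\mu^3+\gamma)M\le2$ and $\nu M=\lambda\rho$. ∎

For instance, take $r$ of order $\sqrt M$ and $\lambda\rho=1$. Theorem 3.1 will show that the linearized lossless model then has a worst relative error bounded away from zero. For each $\epsilon\in(0,1)$ and all large $M$, Algorithm 1 attains relative error $\epsilon$ with $O(1/\epsilon)$ indices, although $r\to\infty$.

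### 2.5. An illustrative example: a single index

**Corollary 2.8.** *Suppose that $9r^3\le M$. Then*

$$
\widehat H_r(F)=\tfrac12\|F\|^2+\psi\big(\tfrac12M^{1/3}z_{\rm wall}\big),\qquad z_{\rm wall}=\frac{Z(1/2)}{\sqrt{2M}},
$$

*is a strongly convex DEIM Hamiltonian with one index. If $\gamma\le\mu^3$ and $\rho\le\min\{c,K\mu^{3/2}\}$ for some $K\ge1$, then*

$$
\|x_r(t)-\hat x_r(t)\|\le CKe^{CK^2}\rho^2,\qquad 0\le t\le\min\{T,K\mu^{-3}\}.
$$

*Proof.* Here $\lambda\le\frac13$, and $\widehat H_r$ is the result of Algorithm 1 with $m=1$ and $b=0$. Apply Lemma 2.2 and Theorem 2.6, using $\eta\le\frac43\rho$ and $\nu t\le K^2$. ∎

The quantity $z_{\rm wall}$ is the strain interpolated to the tethered end. Now fix $r\ge4$ and clamp both ends. The corollary covers strains of order $N^{-2}$ for times of order $N^3$. This is the Korteweg–de Vries scaling of the Fermi–Pasta–Ulam–Tsingou experiment, in which the low modes exchange a substantial part of their energy [1, 8, 14]. On this time scale, one exponential spring reproduces the reduced model of $N$ springs with relative error $O(N^{-3/2})$.

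## 3. Lower Bounds on the Number of Indices

In this section $R=0$ and $u=0$. We write $\rho=\|x_r(0)\|$, and we denote the linearized trajectory by $x_L(t)=e^{tJ_r}x_r(0)$.

### 3.1. Arbitrary DEIM bases

The idea is to choose a concentrated wave that a given set of functionals can hardly detect for a time of order $M/m$. We allow weights, so the result covers both (2.1) and weighted sampling.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property, in both the free and the clamped case. Suppose that*

$$
r\le M^{2/3},\qquad 1\le m\le\min\{\lambda,c\sqrt r\},\qquad 0<\lambda\rho\le m .
$$

*Let*

$$
\hat h_r(F)=\sum_{i=1}^mw_i\,\psi(\langle\ell_i,F\rangle),\qquad |w_i|,\ \|\ell_i\|\le\Lambda:=e^{r/(5m)} .
$$

*Then there are an initial state of norm $\rho$ and a time $t_*\le M/m$ such that*

$$
\|x_r(t_*)-\hat x_r(t_*)\|\ge c\,\lambda\rho^2/m .
$$

*Proof.* Put $\delta=\delta_0/m$ and $t_*=\delta M$. We will choose a small absolute constant $\delta_0\le\frac1{16}$ first, and $c$ afterwards. For $c\le\frac15$, the hypotheses imply

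$$
\rho\le1,\qquad r\ge c^{-2},\qquad \mu\le r^{-1/2}\le c,\qquad \Lambda\ge e^{\sqrt r}\ge r .
$$

*Step 1: the initial state.* Let $d=\lfloor r/(2m)\rfloor$, so that $d\ge r/(4m)$. The subspace

$$
\mathcal K=\{F\in\mathcal X:\ \langle\ell_i,J_r^kF\rangle=0\ \text{ for } 1\le i\le m,\ 0\le k<d\}
$$

has dimension at least $r/2$.

Consider the function $\xi\mapsto\max\{F(\xi)^2:F\in\mathcal K,\ \|F\|=1\}$. It is at most $r$. It equals the sum of squares of an orthonormal basis of $\mathcal K$, so its integral over $[0,1]$ is $\dim\mathcal K$. Its integral over $[\frac18,\frac78]$ is therefore at least $r/4$. Hence there are a unit vector $F\in\mathcal K$ and a point $\xi_*\in[\frac18,\frac78]$ with $F(\xi_*)^2\ge r/3$. Take $x_r(0)=\rho F$.

*Step 2: the surrogate moves almost linearly.* Require $4e\pi\delta_0\le e^{-4}$. For $t\le t_*$, Taylor's theorem gives

$$
|\langle\ell_i,x_L(t)\rangle|\le\Lambda\rho\,\frac{(\pi r\delta)^d}{d!}\le\Lambda\rho\,(4e\pi\delta_0)^d\le\rho\Lambda^{-4}.
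$$

As long as $\|\hat x_r-x_L\|\le\rho\Lambda^{-5}$, we have $|\langle\ell_i,\hat x_r\rangle|\le2\rho\Lambda^{-4}\le1$. Since $|\psi'(z)|\le z^2$ for $|z|\le1$, variation of constants then gives

$$
\|\hat x_r-x_L\|\le t_*\cdot\pi\mu\cdot m\Lambda^2\cdot4\rho^2\Lambda^{-8}\le4\pi\delta_0\,\rho^2\Lambda^{-5}.
$$

This is strictly less than $\rho\Lambda^{-5}$, so the estimate persists up to $t_*$. Because $m\le\lambda$, it implies

$$
\|\hat x_r(t_*)-x_L(t_*)\|\le C\delta\lambda\rho^2/r. \tag{3.1}
$$

*Step 3: the leading nonlinear effect in (1.1).* We have

$$
e^{-t_*J_r}\big(x_r(t_*)-x_L(t_*)\big)=J_r\int_0^{t_*}e^{-tJ_r}\nabla h_r(x_r(t))\,dt. \tag{3.2}
$$

The same formula at earlier times, Lemma 2.4 and continuity give $\|x_r-x_L\|\le C\delta\lambda\rho^2\le C\delta_0\rho$ on $[0,t_*]$, provided $\delta_0$ is small. On the same interval, $\|e^{tJ_r}-\mathcal T_{t/M}\|\le C\mu^3t\le C\delta_0$.

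We now make four successive replacements in (3.2): $x_r(t)$ by $\rho\mathcal T_{t/M}F$, $e^{-tJ_r}$ by $\mathcal T_{-t/M}$, $J_r$ by $-\partial/M$, and $h_r$ by $h_3$. By (1.2) and Lemma 2.4, the total change is at most $C\delta\lambda\rho^2(\delta_0+\sqrt\mu)$. The result is

$$
-\rho^2\,\partial\,\nabla\bar h(F),\qquad\text{where}\quad \bar h(F)=\int_0^\delta h_3(\mathcal T_sF)\,ds .
$$

Observe that $\int_0^1(\mathcal T_sF)^3=\int_0^{1-s}F^3+(-1)^M\int_{1-s}^1F^3$. With Lemma 2.5, this gives

$$
\bar h(F)=\frac\beta6\int_0^1\zeta F^3-\frac\beta2\big(g_\times(\mathcal T_\delta F)-g_\times(F)\big),
$$

where $\zeta$ is a fixed function with $|\zeta|\le\delta$, and $\zeta=\delta$ on $[0,1-\delta]$.

By (2.2), the second term contributes at most $C\beta r\le C\delta\lambda\,c/\delta_0$ to $\|\partial\nabla\bar h(F)\|$. The gradient of the first term is $\beta Y/2$, where $Y$ is the orthogonal projection of $\zeta F^2$ onto $\mathcal X$. Thus

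$$
\|x_r(t_*)-x_L(t_*)\|\ge\tfrac12\beta\rho^2\|Y'\|-C\delta\lambda\rho^2\big(\delta_0+\sqrt\mu+c/\delta_0\big). \tag{3.3}
$$

*Step 4: a lower bound for $\|Y'\|$.* Extend $\varphi=\zeta F^2$ to $\mathbb R$ by $\varphi(\xi+1)=(-1)^M\varphi(\xi)$. Let $\widetilde Y=k*\varphi$, where $k$ is the Fejér kernel

$$
k(\xi)=\frac r2\Big(\frac{\sin(\pi r\xi/2)}{\pi r\xi/2}\Big)^2 .
$$

This kernel has integral one, and convolution with it multiplies $e^{i\pi j\xi}$ by $(1-|j|/r)_+$. Consequently

$$
\|\widetilde Y'\|\le\|Y'\|,\qquad \int_0^1|\widetilde Y|\le\int_0^1|\varphi|\le\delta .
$$

By (1.2), $\|F'\|_\infty\le\pi r^{3/2}$. For $|\xi-\xi_*|\le1/(12r)$ we therefore have $|F(\xi)|\ge0.3\sqrt r$, and also $k(\xi-\xi_*)\ge r/4$. The negative part of $\varphi$ lies at distance at least $\frac1{16}$ from $\xi_*$. Since $k(\xi)\le1/(r\xi^2)$, it contributes at most $C\delta/r$ in modulus to $\widetilde Y(\xi_*)$. As $r$ is large, we obtain $\widetilde Y(\xi_*)\ge c_1\delta r$ with an absolute constant $c_1>0$.

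The interval $[\xi_*,\xi_*+2/(c_1r)]$ lies in $[0,1]$. By the bound on $\int_0^1|\widetilde Y|$, it contains a point at which $|\widetilde Y|\le c_1\delta r/2$. Cauchy–Schwarz on this interval gives

$$
\|Y'\|\ge\|\widetilde Y'\|\ge\delta\,(c_1r/2)^{3/2}.
$$

Combining this with (3.1) and (3.3), we find

$$
\|x_r(t_*)-\hat x_r(t_*)\|\ge\delta\lambda\rho^2\Big(c_2-C\big(\delta_0+\sqrt c+c/\delta_0\big)\Big),
$$

where $c_2>0$ and $C$ do not depend on $\delta_0$ or $c$. Choosing $\delta_0$ and then $c$ small enough proves the theorem. ∎

The vectors $\ell_i$ used by Algorithm 1 have norm at most $2(1+\lambda)\le Cr$, far below $\Lambda$. Thus the rate in Corollary 2.7 is sharp, in this range of $m$, within a class that contains the construction. The choice $m=1$, $w_1=0$ gives the lower bound for the linearized model.

### 3.2. Weighted sampling of the physical elements

A DEIM Hamiltonian places its coefficients inside the element law. Weighted sampling places them outside:

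$$
\hat h_r(F)=\sum_{k\in\mathcal S}w_k\,\psi(z_k),\qquad |\mathcal S|=m,\quad w_k\in\mathbb R. \tag{3.4}
$$

The nonadaptive gradient-preserving DEIM of Pagliantini and Vismara [12] has this form when $h$ is split element by element. So does the sampling and weighting method of [6] when it is applied to $h$. We show that, if the energy is bounded below, such a model with $m\ll r$ stays close to the linearized one.

**Theorem 3.2.** *Consider the free case. Let $\hat h_r$ have the form (3.4) with $1\le m\le r/2$, and suppose that $\frac12\|F\|^2+\hat h_r(F)$ is bounded below on $\mathcal X$. If $m\lambda\rho/r\le c$, then for every initial state of norm $\rho$,*

$$
\|\hat x_r(t)-x_L(t)\|\le C\,\frac mr\,\lambda\rho^2,\qquad 0\le t\le M .
$$

*Proof.* We first bound the weights. The possible profiles $Z$ are the products of $\sin\pi\xi$ with a polynomial of degree less than $r/2$ in $\cos2\pi\xi$. Any $r/2$ strains can therefore be prescribed independently. If some $w_k$ were negative, we could let $z_k\to+\infty$ along a ray on which the other sampled strains vanish. The energy would then tend to $-\infty$. Hence $w_k\ge0$.

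For $k\in\mathcal S$, consider the profile

$$
Z(\xi)=\sin(\pi\xi)\,\big(K(\xi-\xi_k)+K(\xi+\xi_k)\big),\qquad K(\xi)=\Big(\frac{\sin(\pi r\xi/2)}{(r/2)\sin\pi\xi}\Big)^2 .
$$

It is nonnegative on $[0,1]$, and $Z(\xi_k)\ge2\xi_k$. The kernel satisfies

$$
K\le1,\qquad K(\xi)\sin^2\pi\xi\le4/r^2,\qquad \int_0^1K=2/r .
$$

Together with $|\sin\pi\xi|\le\pi\xi_k+|\sin\pi(\xi\mp\xi_k)|$, these give $\|Z\|^2\le C(\xi_k^2/r+r^{-3})$.

For $z\le0$ we have $\psi(z)\le0$ and $\psi(z)\le|z|-z^2/2$. Boundedness below along $F=-\tau Z/2$, as $\tau\to\infty$, therefore requires $w_kZ(\xi_k)^2/(2M)\le\|Z\|^2/4$. With $s_k=\min\{1,r\xi_k\}$, this gives

$$
0\le w_k\le\frac C{\mu s_k^2}. \tag{3.5}
$$

Next we bound the sampled strains. The mean value theorem of Montgomery and Vaughan [11] states that, for real frequencies separated by at least $\delta$,

$$
\int_0^T\Big|\sum_ja_je^{i\omega_jt}\Big|^2dt\le\Big(T+\frac{2\pi}\delta\Big)\sum_j|a_j|^2 .
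$$

Our frequencies $\omega_j$ are separated by at least $\pi/M$. Moreover,

$$
z_k(e^{tJ_r}F)=\frac{2i}{\sqrt{2M}}\sum_jF_j\sin(\pi j\xi_k)\,e^{-i\omega_jt},\qquad |\sin(\pi j\xi_k)|\le\pi s_k .
$$

Hence $\|z_k(e^{tJ_r}F)\|_{L^2(0,M)}\le Cs_k\|F\|$ for every $F\in\mathcal X$.

Put $D(t)=\int_0^t\|J_r\nabla\hat h_r(\hat x_r)\|\,ds$, so that $\|\hat x_r(t)-x_L(t)\|\le D(t)$. Variation of constants and Minkowski's inequality give

$$
\|z_k(\hat x_r)\|_{L^2(0,t)}\le Cs_k\big(\rho+D(t)\big),\qquad t\le M .
$$

Since $\lambda/r=\sqrt\mu$, the hypothesis reads $m\sqrt\mu\,\rho\le c$. As long as $D\le\rho$, we have $|z_k(\hat x_r)|\le2\sqrt{2\mu}\,\rho\le1$. Then (1.2) and (3.5) give

$$
D(t)\le\pi\mu\sqrt{2\mu}\sum_{k\in\mathcal S}w_k\int_0^tz_k(\hat x_r)^2\,ds\le Cm\sqrt\mu\,\rho^2 .
$$

For small $c$ this is less than $\rho$, so the bound persists up to $t=M$. ∎

**Corollary 3.3.** *There is an absolute constant $c>0$ with the following property. In the free case, suppose that $r\ge c^{-2}$, $M^{1/3}\le r\le M^{2/3}$ and $0<\lambda\rho\le1$. Every model (3.4) with $m\le cr$ whose energy is bounded below has state error at least $c\lambda\rho^2$, for some initial state of norm $\rho$ and some $t\le M$.*

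*Proof.* Theorem 3.1, with a single term of weight zero, gives an initial state and a time at which $\|x_r-x_L\|\ge c_1\lambda\rho^2$, with $c_1>0$ absolute. Theorem 3.2 gives $\|\hat x_r-x_L\|\le Cc\lambda\rho^2$. Take $c$ small and use the triangle inequality. ∎

## 4. Conclusions

A DEIM Hamiltonian can give an accurate reduced model even though its nonlinear force vanishes on a subspace of small codimension. For the modal ladder and Toda models, in the ranges of Corollary 2.7 and Theorem 3.1 and for $\lambda\rho\le1$, a strongly convex choice with $2m$ indices has worst-case state error of order $\lambda\rho^2/m$ over a round trip. Bases satisfying the size bound of Theorem 3.1 cannot improve this order. The freedom to place coefficients inside the element law is essential: with a free end and an energy bounded below, weighted sampling of $h$ needs a number of elements proportional to $r$.

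The construction uses a uniform lattice, a modal basis, small energy and weak damping. It does not cover the strongly driven or strongly damped experiments in [3]. The lower bounds concern the state, and we do not know whether the output alone can be made to converge faster than $1/m$.
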